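# Derivative-free mixed-integer optimization on boxes: stationarity along ties, and when the integer variables can be identified

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimization over a box when some variables are integer and only function values are available. We give a linesearch method that strengthens the convergence theorem of Liuzzi, Lucidi and Rinaldi (2012). If the objective is continuously differentiable in the continuous variables, every limit point of the whole sequence is stationary. So is every point joined to it by a chain of equal-valued discrete neighbours, up to any prescribed length. Suppose also that the gradient is Lipschitz and that, for each fixed integer part, the objective is convex or has the Kurdyka–Łojasiewicz property. Then the integer variables change only finitely often, and the stationarity residual after $N$ evaluations is $o(1/N)$. In the Kurdyka–Łojasiewicz case the iterates converge. With only a Lipschitz gradient and $d\ge2$ continuous variables, the best exponent of the discrete residual compatible with finite identification is exactly $2/d$. This holds even for randomized methods whose continuous residual may vanish at any prescribed slow rate.

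**Keywords** Derivative-free optimization · Mixed-integer nonlinear programming · Finite identification · Oracle complexity

## 1 Introduction

We consider the problem

$$\min f(z,y),\qquad z\in Z,\quad y\in C, \tag{1}$$

where $Z$ is the set of integer points of a bounded box and $C\subset\mathbb R^d$, $d\ge1$, is a compact box with nonempty interior. Throughout, each slice $f(z,\cdot)$ is continuously differentiable. Our algorithms use only values of $f$.

Local methods for (1) combine a search in $y$ with the inspection of discrete neighbours. Audet and Dennis [5] introduced an extended poll around promising neighbours; see [6] for a recent version and [18] for a linesearch counterpart. Liuzzi, Lucidi and Rinaldi [16] proposed the algorithms DFL, $\mathrm{DFL}_{\rm ord}$ and SDFL. Their strongest statement, Proposition 16, says that the limit points of a particular subsequence of SDFL are *strong stationary*: each is stationary, and so are its neighbours of equal value.

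Later work treats nonlinear constraints [12, 17], nonsmooth functions and primitive directions [13], and gradient steps [15]. These results concern limit points, usually along a selected subsequence. We know of none that goes beyond the first layer of ties or proves that the integer variables settle. For continuous problems, complexity bounds and identification of active bounds are proved in [9], and convergence of derivative-free iterates under the Kurdyka–Łojasiewicz (KL) property in [14].

We propose a linesearch method, PDFL, and prove the following.

- Under the hypotheses of [16], all limit points are stationary along chains of ties of any prescribed length. Length one is strong stationarity (Theorem 9(i)).
- With a Lipschitz gradient and convex or KL slices, the integer variables are eventually constant, even when the limit is tied with its neighbours. With KL slices the whole sequence converges (Theorem 9(iii), (iv)).
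- With only a Lipschitz gradient and $d\ge2$, finite identification has the same rate exponent, $2/d$, as global minimization on a grid (Theorem 11 and Proposition 12).

Two choices drive the positive results. The decrease required to change $z$ is proportional to the continuous stepsize, so it eventually exceeds all the decrease still available. Also, a linesearch from a neighbour starts with a step of the order of the square root of that neighbour's excess value.

The linesearch comes from [19], and the search around neighbours from [5, 16]. Evaluations are counted as in [21], and the length estimate follows [1, 3]. The lower bound uses hidden descent paths, as in [2, 10, 20], and a coupling of the kind used in [11].

Section 2 fixes the notation, and Section 3 analyses the algorithm. Section 4 treats identification without a growth condition. Section 5 shows that DFL and SDFL can change $z$ forever, and that Proposition 16 of [16] fails for SDFL as printed. Our proofs use no result of [16].

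## 2 Definitions and notation

We write $x=(z,y)$ and denote by $\nabla f$ the gradient in $y$. Let $D=\{\pm e_1,\dots,\pm e_d\}$. For $v\in D$, put $x+tv=(z,y+tv)$, and let $\bar\alpha(x,v)$ be the largest feasible $t$.

Each $z$ has a set $\mathcal N(z)\subseteq Z\setminus\{z\}$ of at most $b$ neighbours, and $\mathcal N(x)=\mathcal N(z)\times\{y\}$. These sets are arbitrary. They include the unit neighbourhoods of [16] and the primitive neighbourhoods of [13].

The continuous and discrete residuals are

$$\chi_c(x)=\Big(\sum_{v\in D:\ \bar\alpha(x,v)>0}\max\{0,-\nabla f(x)^Tv\}^2\Big)^{1/2},\qquad \chi_z(x)=\max_{x'\in\mathcal N(x)\cup\{x\}}\big(f(x)-f(x')\big).$$

We set $\chi=\max\{\chi_c,\chi_z\}$, which is lower semicontinuous. Note that $\chi_c(x)=\operatorname{dist}(0,\nabla f(x)+N_C(y))$, where $N_C$ is the normal cone. A point is *stationary* if $\chi(x)=0$.

A *chain of length $\ell\ge0$ from $x$* is a list $w^0=x,w^1,\dots,w^\ell$ with $w^{i+1}\in\mathcal N(w^i)$.

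**Definition 1** Let $m\in\{0,1,\dots,\infty\}$. A feasible point $x$ is *stationary to depth $m$* if every chain from $x$ of length at most $m$ on which $f$ is constant ends at a stationary point.

For unit neighbourhoods, depths $0$ and $1$ are Definitions 3 and 4 of [16]. Global minimizers are stationary to depth $\infty$. The finite depths are all distinct. Indeed, take $Z=\{0,\dots,m+2\}$, $C=[-1,1]$ and $f=y^2-\mathbf 1_{\{z=m+2\}}$. Then $(0,0)$ is stationary to depth $m$ but not to depth $m+1$.

The following conditions are assumed only where stated.

**(L)** Each $\nabla f(z,\cdot)$ is $L$-Lipschitz on $C$.

**(G)** If $\chi_c(\bar x)=0$ and $\varepsilon>0$, then $f(x)-f(\bar x)\le\varepsilon\chi_c(x)$ for all feasible $x$ near $\bar x$.

**(KL)** If $\chi_c(\bar x)=0$, there are $a>0$ and a continuous concave function $\varphi$ on $[0,a)$, with $\varphi(0)=0$ and $\varphi'$ continuous and positive on $(0,a)$, such that

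$$\varphi'\big(f(x)-f(\bar x)\big)\,\chi_c(x)\ge1 \tag{2}$$

for all feasible $x$ near $\bar x$ with $0<f(x)-f(\bar x)<a$.

Condition (KL) holds for slices definable in an o-minimal structure [4]. For semialgebraic slices, and for slices analytic near $C$, one can take $\varphi(s)=Ks^{1-\vartheta}$ with $\vartheta\in[1/2,1)$ [7]. We also use [8, Lemma 6]: if (KL) holds and $f$ is constant on a compact set of such points $\bar x$ within one slice, then one $a$ and one $\varphi$ serve on a neighbourhood of that set.

**Proposition 2** *If each slice is convex or satisfies (KL), then (G) holds.*

*Proof* Points near $\bar x$ lie in its slice. If the slice is convex, then for every $n\in N_C(y)$,

$$f(x)-f(\bar x)\le\nabla f(x)^T(y-\bar y)\le(\nabla f(x)+n)^T(y-\bar y).$$

Hence $f(x)-f(\bar x)\le\|y-\bar y\|\chi_c(x)$.

Under (KL), let $r=f(x)-f(\bar x)>0$. Concavity gives $r\varphi'(r)\le\varphi(r)$, so (2) gives $r\le\varphi(r)\chi_c(x)$. In both cases the factor multiplying $\chi_c(x)$ tends to zero as $x\to\bar x$. □

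## 3 An algorithm for bound constrained mixed-integer problems

### 3.1 The algorithmic scheme

Each iteration of PDFL (plateau DFL) collects candidate points and moves to the best one.

> **Algorithm PDFL**
>
> **Data.** A depth $m$; $\gamma,\mu,\nu>0$; $\theta\in(0,1)$; a feasible $x_0$; $\Delta_0>0$ not exceeding the shortest edge of $C$.
>
> **For** $k=0,1,\dots$
>
> 1. Set $\xi_k=\mu\Delta_k$. By breadth-first search, find the set $W_k$ of endpoints of the chains from $x_k$ of length at most $m$ on which $f\le f(x_k)+\nu$. Evaluate all neighbours of points of $W_k$. Those with value at most $f(x_k)-\xi_k$ are candidates.
> 2. For each $w\in W_k$ and $v\in D$ with $\bar\alpha(w,v)>0$, run Linesearch$(w,v,\alpha,\tau)$ with
> $$(\alpha,\tau)=\begin{cases}(\Delta_k,\ f(x_k))&\text{if }w=x_k,\\ \big(\Delta_k+\sqrt{|f(w)-f(x_k)|+\xi_k},\ f(x_k)-\xi_k\big)&\text{otherwise.}\end{cases}$$
> 3. If there are candidates, let $x_{k+1}$ be one of least value and set $\Delta_{k+1}=\Delta_k$. Otherwise the iteration *fails*: set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

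> **Linesearch**$(w,v,\alpha,\tau)$
>
> 1. Set $t=\min\{\alpha,\bar\alpha(w,v)\}$.
> 2. If $f(w+tv)>\tau-\gamma\alpha t$, stop. Otherwise make $w+tv$ a candidate.
> 3. If $t=\bar\alpha(w,v)$, stop. Otherwise double $\alpha$ and go to 1.

Every linesearch stops because $C$ is bounded. The values $f(x_k)$ are nonincreasing and tend to a limit $f^*$. By construction,

$$z_{k+1}\ne z_k\ \Longrightarrow\ f(x_k)-f(x_{k+1})\ge\xi_k, \tag{3}$$

$$z_{k+1}=z_k\ \Longrightarrow\ f(x_k)-f(x_{k+1})\ge\gamma\Delta_k\|x_{k+1}-x_k\|. \tag{4}$$

Let $P=\max_k|W_k|\le\min\{|Z|,(b+1)^m\}$. For $m=1$ and unit neighbourhoods, an iteration makes quadratically many searches in the number of variables, as in SDFL. For $m=\infty$, $P$ can be as large as $|Z|$.

*Stage $j$* consists of the iterations with $\Delta_k=h_j:=\theta^j\Delta_0$. Let $V_j$ be the total decrease of $f$ in this stage, and put $c_0=\min\{\gamma,\mu/\Delta_0\}$.

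**Lemma 3** *Each stage is finite, so $\Delta_k\to0$ and $\xi_k\to0$. Stage $j$ uses at most*

$$P(b+2d)\Big(d+1+\frac{3V_j}{c_0h_j^2}\Big) \tag{5}$$

*evaluations.*

*Proof* Call a successful iteration *short* if it keeps $z$ and has $t<h_j$, and *long* otherwise. By (3) and (4), a long iteration decreases $f$ by at least $c_0h_j^2$.

A short iteration has $0<t=\bar\alpha<\Delta_0$. It therefore moves one coordinate from the interior of its interval to an endpoint. A long iteration changes at most one continuous coordinate. Hence the short iterations outnumber the long ones by at most $d$, and the stage has at most $d+1+2V_j/(c_0h_j^2)$ iterations.

Let $\sigma_k=f(x_k)-f(x_{k+1})$. A linesearch with $q\ge2$ evaluations has accepted a trial with $t=\alpha\ge2^{q-2}h_j$. Since the best candidate is chosen,

$$\sigma_k\ge\gamma4^{q-2}h_j^2\ge\gamma(q-1)h_j^2.$$

Iteration $k$ thus uses at most $P(b+2d)(1+\sigma_k/(c_0h_j^2))$ evaluations. Summing over the stage gives (5). □

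Let $\bar x_j$ be the point at which stage $j$ fails, and $N_j$ the total number of evaluations made by then. The *reported point* after $N$ evaluations is $\hat x_N=\bar x_j$ for $N_j\le N<N_{j+1}$, and $\hat x_N=x_0$ for $N<N_0$.

**Lemma 4** *We have $\chi_z(\bar x_j)\le\mu h_j$. Under (L), also $\chi_c(\bar x_j)\le Ah_j$, where $A=\sqrt d\,(\gamma+L/2)$.*

*Proof* The first bound holds because no neighbour is a candidate. Now let $\bar\alpha(\bar x_j,v)>0$ and $t=\min\{h_j,\bar\alpha(\bar x_j,v)\}$. The first trial along $v$ is rejected, so

$$-\gamma h_jt<f(\bar x_j+tv)-f(\bar x_j)\le t\nabla f(\bar x_j)^Tv+Lt^2/2 .$$

Thus $-\nabla f(\bar x_j)^Tv\le(\gamma+L/2)h_j$. At most one direction per coordinate contributes to $\chi_c$. □

### 3.2 Stationarity of all limit points

**Proposition 5** *Every limit point of $\{x_k\}$ is stationary to depth $m$.*

*Proof* Let $x_k\to x^*$ along a subsequence, to which we restrict $k$. Then $f(x^*)=f^*$ and eventually $z_k=z^*$.

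Take a chain from $x^*$ of length at most $m$ on which $f=f^*$, with endpoint $w^*$. Replacing $y^*$ by $y_k$ gives a chain from $x_k$ whose values all tend to $f^*$. Its endpoint $w_k$ therefore lies in $W_k$ for large $k$, and $w_k\to w^*$.

Suppose that some $(z',y^*)\in\mathcal N(w^*)$ has value below $f^*$. Since $\xi_k\to0$, the point $(z',y_k)$ is a candidate for large $k$. Then $f(x_{k+1})\le f(z',y_k)<f^*$, which is impossible. Hence $\chi_z(w^*)=0$.

Suppose next that $\bar\alpha(w^*,v)>0$ and $\nabla f(w^*)^Tv=-2s<0$. By continuity of the gradient, there is $\rho>0$ with $\gamma\rho\le s/2$ such that, for large $k$, we have $\bar\alpha(w_k,v)>\rho$ and

$$f(w_k+tv)\le f(w_k)-st\qquad(0\le t\le\rho).$$

Let $(\alpha_k,\tau_k)$ be the input of the linesearch from $w_k$ along $v$. In both cases of Step 2,

$$\alpha_k\to0,\qquad \tau_k\le f(x_k),\qquad f(w_k)\le\tau_k+\alpha_k^2.$$

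Once $\alpha_k\le\min\{\rho,s/2\}$, every $t\in[\alpha_k,\rho]$ satisfies

$$f(w_k+tv)\le\tau_k+\alpha_k^2-st\le\tau_k-st/2\le\tau_k-\gamma t^2.$$

So all trials up to $\rho$ are accepted, and one of them exceeds $\rho/2$. This gives $f(x_{k+1})\le f(x_k)-\gamma\rho^2/4$ infinitely often, a contradiction. Hence $\chi_c(w^*)=0$. □

**Remark 6** The algorithms of [16] may end an iteration at any feasible point that is no worse than the one computed. Proposition 5 allows this too, provided $\Delta_k$ is also multiplied by $\theta$ after $d+1$ consecutive short iterations. Indeed, an infinite stage would then contain infinitely many long iterations. So $\Delta_k\to0$, and the proof is unchanged. The results below concern PDFL without this extra move.

### 3.3 Identification of the integer variables

Put $r_j=f(\bar x_j)-f^*$, so that $V_{j+1}=r_j-r_{j+1}\le r_j$.

**Proposition 7** *Under (L) and (G), $r_j=o(h_j)$ and $z_k$ is eventually constant.*

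*Proof* Suppose that $r_j\ge\varepsilon h_j$ along a subsequence, for some $\varepsilon>0$. We may assume that $\bar x_j\to\bar x$ along it. Then $f(\bar x)=f^*$, and $\chi_c(\bar x)=0$ by Proposition 5. Condition (G) and Lemma 4 give, for large $j$,

$$r_j\le\frac{\varepsilon}{2A}\chi_c(\bar x_j)\le\frac\varepsilon2h_j,$$

a contradiction. Hence $r_j=o(h_j)$.

For large $j$, every iteration $k$ of stage $j+1$ now satisfies

$$f(x_k)-f(x_{k+1})\le r_j<\mu\theta h_j=\xi_k.$$

By (3), $z_{k+1}=z_k$. □

**Proposition 8** *Under (L) and (KL), $\sum_k\|x_{k+1}-x_k\|<\infty$. If $x^*$ is the limit and $\varphi$ satisfies (2) at $x^*$, then $\|\bar x_j-x^*\|\le A\varphi(r_j)/(\gamma\theta)$ for large $j$.*

*Proof* By Propositions 2 and 7, the iterates eventually lie in one slice. Their limit points form a compact set on which $f=f^*$ and $\chi_c=0$. Take one $\varphi$ for this set.

For large $j$ with $r_j>0$, (2) and Lemma 4 give $1/h_j\le A\varphi'(r_j)$. By (4) and concavity, the distance travelled in stage $j+1$ is at most

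$$\frac{r_j-r_{j+1}}{\gamma\theta h_j}\le\frac{A}{\gamma\theta}\varphi'(r_j)(r_j-r_{j+1})\le\frac{A}{\gamma\theta}\big(\varphi(r_j)-\varphi(r_{j+1})\big).$$

If $r_j=0$, the iterates no longer move. Summing over $j$ proves finite length. The set of limit points is then $\{x^*\}$, so the same estimate holds with any $\varphi$ valid at $x^*$. Summing its tail gives the last claim. □

**Theorem 9** *Let $\{x_k\}$ and $\{\hat x_N\}$ be generated by PDFL, with any admissible data.*

1. *(i) The sequence $\{x_k\}$ has limit points, and all of them are stationary to depth $m$.*
2. *(ii) Under (L), $\chi(\hat x_N)=O(N^{-1/2})$.*
3. *(iii) Under (L) and (G), $z_k$ is eventually constant and $\chi(\hat x_N)=o(1/N)$.*
4. *(iv) Under (L) and (KL), the conclusions of (iii) hold, and $\{x_k\}$ has finite length and converges to a point $x^*$ that is stationary to depth $m$. If (2) holds at $x^*$ with $\varphi(s)=Ks^{1-\vartheta}$, then*

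$$\|\hat x_N-x^*\|=\begin{cases}O(\rho^N)\ \text{for some }\rho<1,&\vartheta=1/2,\\ O\big(N^{-(1-\vartheta)/(2\vartheta-1)}\big),&1/2<\vartheta<1.\end{cases}$$

*The implied constants depend on the problem and on the data of the algorithm.*

*Proof* Point (i) follows from compactness and Proposition 5. For the other points let $N_j\le N<N_{j+1}$. Lemma 4 gives $\chi(\hat x_N)=O(h_j)$.

(ii) Since $V_i\le f(x_0)-f^*$, summing (5) gives $N<N_{j+1}=O(h_j^{-2})$.

(iii) By Proposition 7, $V_{i+1}=o(h_i)$. Thus stage $i+1$ costs $o(1/h_i)$ evaluations. The numbers $1/h_i$ grow geometrically, so $N<N_{j+1}=o(1/h_j)$.

(iv) Convergence follows from Propositions 2, 5, 7 and 8. For the given $\varphi$, (2) and Lemma 4 yield $r_j=O(h_j^{1/\vartheta})$. Therefore

$$\|\bar x_j-x^*\|=O\big(h_j^{(1-\vartheta)/\vartheta}\big),$$

and stage $j+1$ costs $O(1+h_j^{1/\vartheta-2})$ evaluations. If $\vartheta=1/2$, then $N=O(j+1)$. Otherwise $N=O(h_j^{-(2\vartheta-1)/\vartheta})$. Eliminating $j$ gives the two rates. □

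## 4 Identification without a growth condition

We now ask what any method can achieve under (L) alone. A *method* queries feasible points one at a time and reports a feasible point $\hat x_N$ after $N$ queries. Its queries and reports are measurable functions of a random seed and of the answers received. For the lower bound, an answer may contain the gradient as well as the value.

Below, $B(c,r)$ is a closed ball in $\mathbb R^d$, and $\Gamma(p,q)$ is the closed tube of radius $\omega$ around the segment $[p,q]$.

**Lemma 10** *Let $d\ge2$ and let $U\subset[-1,1]^d$ be a ball.*

*(a) For independent uniform $p,q\in U$, $\ \sup_{y\in[-1,1]^d}\Pr\{y\in\Gamma(p,q)\}\to0$ as $\omega\to0$.*

*(b) For $p,q\in U$ there is a smooth diffeomorphism $\Phi_{p,q}$ of $\mathbb R^d$ that is the identity outside $\Gamma(p,q)$ and translates $B(q,\omega/2)$ onto $B(p,\omega/2)$. Its first and second derivatives are bounded in terms of $\omega$ and $d$ only.*

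*Proof* (a) By compactness it suffices to consider $y_n\to y$ and $\omega_n\to0$. The probabilities are then at most $\Pr\{\operatorname{dist}(y,[p,q])\le\omega_n+\|y_n-y\|\}$. This tends to $\Pr\{y\in[p,q]\}$, which is zero because $d\ge2$.

(b) Convolve the indicator of the tube of radius $3\omega/4$ with a mollifier supported in $B(0,\omega/4)$. The result $\zeta$ equals one on the tube of radius $\omega/2$ and vanishes outside $\Gamma(p,q)$. Its derivatives are bounded in terms of $\omega$ and $d$. Take the time-one flow of the field $(p-q)\zeta$. □

**Theorem 11** *Let $d\ge2$, $C=[-1,1]^d$ and $Z=\{0,1\}$, with $0$ and $1$ neighbours of each other. Let $a_N\to0$ and $\varepsilon_N=o(N^{-2/d})$ be positive sequences. For every method there is an $f$ satisfying (L) such that, with probability one, at least one of the following holds:*

*(a) the integer part of $\hat x_N$ changes infinitely often;*

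*(b) for infinitely many $N$, $\chi_c(\hat x_N)>a_N$ or $\chi_z(\hat x_N)>\varepsilon_N$.*

*Proof* We build a random $f$ in rounds. Round $j$ penalizes the slice $z=j\bmod2$, except in a small ball that the method is unlikely to find in time. The next round takes place inside that ball.

Write $\chi^F$ for the residual of a function $F$. For smooth $h$, let $\|h\|_*$ be the maximum over $z$ of $\sup_C|h|+\sup_C\|\nabla h\|+\sup_C\|\nabla^2h\|$. Then

$$|\chi^{F+h}-\chi^F|\le2\|h\|_*.$$

Fix a smooth $\beta:\mathbb R^d\to[0,1]$ that equals one on $B(0,1/2)$ and vanishes outside $B(0,1)$. Put $\beta_{c,r}(y)=\beta((y-c)/r)$.

Call $(F,c,R)$ *admissible* if the slices of $F$ are smooth, $B(c,R)\subseteq C$, and:

- (A1) on $B(c,R)$, both slices equal the same nondecreasing function of $\|y-c\|$, which is constant on $B(c,R/4)$;
- (A2) $\chi^F(z,y)>0$ whenever $y\notin B(c,R/4)$.

We start with $c=0$, $R=1$, and both slices equal to a smooth function of $\|y\|$ that vanishes on $[0,1/4]$ and has positive derivative beyond.

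*Step 1: the parameters of round $j\ge1$.* Let $(F,c,R)$ be admissible, and put $\zeta_j=j\bmod2$ and $U=B(c,R/8)$. By (A2) and lower semicontinuity,

$$\kappa=\min\{\chi^F(z,y):z\in Z,\ y\in C,\ \|y-c\|\ge R/2\}>0.$$

For an integer $T\ge j$, set

$$r=\tfrac R8\big(2^j(T+1)\big)^{-1/d},\qquad \eta=r^2.$$

As $T\to\infty$, $\eta$ has exact order $T^{-2/d}$. We can therefore choose $T$ so that

$$\eta>\varepsilon_T,\qquad a_T<\kappa/2,\qquad \|\eta\beta_{c,R}\|_*\le\min\{\kappa/8,2^{-j}\}. \tag{6}$$

In particular $\eta\le\kappa/8$. Choose $\omega\in(0,r)$ so that the supremum in Lemma 10(a) is at most $2^{-j}T^{-2}$. Put $R'=\omega/2$.

*Step 2: a hidden path.* Let $p_0=c$, and draw $p_1,\dots,p_{T+1}$ independently and uniformly from $U$. The tubes $\Gamma_i=\Gamma(p_{i-1},p_i)$ lie in the interior of $B(c,R/4)$.

Take a smooth function $\psi$ that is constant on $[0,R'/4]$, has positive derivative on $(R'/4,R)$, and vanishes on $[R,\infty)$. Define

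$$g_0(y)=\psi(\|y-c\|),\qquad g_i=g_{i-1}\circ\Phi_{p_{i-1},p_i}\quad(1\le i\le T+1).$$

By induction:

- $g_i=g_{i-1}$ outside $\Gamma_i$;
- $g_i(y)=\psi(\|y-p_i\|)$ on $B(p_i,R')$;
- the critical points of $g_i$ with $\|y-c\|<R$ form exactly the ball $B(p_i,R'/4)$.

By Lemma 10(b), there is $\lambda>0$, independent of $p_1,\dots,p_{T+1}$, with $\|\lambda g_{T+1}\|_*\le\min\{\kappa/8,2^{-j}\}$. For measurability, take each of $T,\omega,\lambda$ to be the first suitable member of a fixed countable list.

Put $c'=p_{T+1}$, so that $B(c',r)\subseteq B(c,R/4)$, and define

$$F'=F+\lambda g_{T+1}+\eta\,(\beta_{c,R}-\beta_{c',r})\,\mathbf 1_{\{z=\zeta_j\}}. \tag{7}$$

*Step 3: $(F',c',R')$ is admissible.* On $B(c',R')$ both bumps equal one and $F$ is constant. Both slices of $F'$ therefore equal a constant plus $\lambda\psi(\|y-c'\|)$. This is (A1).

If $\|y-c\|\ge R/2$, then $\beta_{c',r}$ vanishes near $y$, so

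$$\chi^{F'}(z,y)\ge\kappa-2(\kappa/8+\kappa/8)=\kappa/2. \tag{8}$$

Now let $\|y-c\|<R/2$ and $y\notin B(c',R'/4)$. Then $y$ is interior to $C$, and $\nabla(F+\lambda g_{T+1})\ne0$. Indeed, in $B(c,R/4)$ we have $\nabla F=0$ and $\nabla g_{T+1}\ne0$. Outside that ball both functions are radial and nondecreasing, and the second has positive radial derivative.

This proves (A2) in the slice $1-\zeta_j$. In the slice $\zeta_j$,

$$\chi_z^{F'}(\zeta_j,y)=\eta\,(1-\beta_{c',r}(y)). \tag{9}$$

Where (9) vanishes, $\beta_{c',r}$ is maximal and has zero gradient, so $\nabla F'\ne0$. Thus (A2) holds.

By (6), (8) and (9), the function $F'$ satisfies

$$\chi_c(\zeta_j,y)>a_T\quad\text{or}\quad\chi_z(\zeta_j,y)>\varepsilon_T\qquad\text{for all }y\in C\setminus B(c',r). \tag{10}$$

*Step 4: the limit.* Repeat the construction from $(F',c',R')$. In round $j$, the terms $\lambda g_{T+1}$ and $\eta\beta_{c,R}$ each have norm at most $2^{-j}$.

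The remaining term $\eta\beta_{c',r}$ has $C^1$ norm $O(r)$, and the radii decrease geometrically. Its Hessian is bounded by $\sup\|\nabla^2\beta\|$ and is supported in the shell $r/2\le\|y-c'\|\le r$. The shells of different rounds are disjoint, because later rounds act inside $B(c',R')$ and $R'<r/2$.

Hence the functions converge in $C^1$ with uniformly bounded Hessians, and their limit $f$ satisfies (L). Moreover, $f=F'$ outside $B(c',R')$, so (10) holds for $f$ in every round.

*Step 5: the method misses the ball.* Fix the seed and the rounds before $j$. Consider a fictitious run of $T$ queries, in which query $i$ is answered using

$$G_i=F+\lambda g_i+\eta\beta_{c,R}\mathbf 1_{\{z=\zeta_j\}}.$$

Query $i$ depends only on $p_1,\dots,p_{i-1}$. It is therefore independent of the tubes $\Gamma_{i+1},\dots,\Gamma_{T+1}$. There are at most $T^2$ such query–tube pairs, so the probability that any of them meet is at most $2^{-j}$.

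The $T$ queries and the final report are independent of $c'$. The probability that one of their continuous parts lies in $B(c',r)$ is at most $(T+1)(8r/R)^d=2^{-j}$.

Call the round *good* if neither event occurs. In a good round, $f=G_i$ near query $i$. By induction on $i$, the first $T$ queries of the true run on $f$ coincide with the fictitious ones, and so does $\hat x_T$. By (10), either $\hat x_T$ has integer part $1-\zeta_j$, or the inequality in (b) holds at $N=T$.

Round $j$ is good with probability at least $1-2^{1-j}$. By the Borel–Cantelli lemma, almost surely all but finitely many rounds are good. By Fubini's theorem, some realization of $f$ has this property for almost every seed. Since $\zeta_j$ alternates and $T\ge j$, either (a) or (b) follows. □

Take $d\ge5$ and $a_N=\varepsilon_N=N^{-9/20}$. Theorem 11 shows that no method combines finite identification with the rate in Theorem 9(ii) on all problems satisfying (L). In particular, (G) cannot be dropped from the identification claim in Theorem 9(iii).

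The exponent $2/d$ is attained, although by a global search.

**Proposition 12** *There is a deterministic method, using function values only and not knowing $L$, with the following property. On every problem (1) satisfying (L), the integer part of $\hat x_N$ is eventually constant, and*

$$\chi_z(\hat x_N)=O(N^{-2/d}),\qquad\chi_c(\hat x_N)=O(N^{-1/2-1/d}).$$

*The constants depend on the problem.*

*Proof* In round $j$, put $\rho=2^{-j}$ and divide every edge of $C$ into $2^j$ equal parts. Evaluate all slices on this grid, and let $M_j(z)$ be the least value in slice $z$.

Rounding a minimizer of a slice to the grid changes only coordinates whose partial derivative vanishes. Hence

$$0\le M_j(z)-\min_Cf(z,\cdot)\le K\rho^2,\qquad K=L\operatorname{diam}(C)^2/8. \tag{11}$$

The method keeps a current $z$ and a counter $s$, initially zero. If $M_j(z)>\min M_j+s\rho^2$, it replaces $z$ by a minimizer of $M_j$ and adds one to $s$.

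For large $j$, every minimizer of $M_j$ is the integer part of a global solution, because $Z$ is finite. If there were infinitely many replacements, one of them would select such a $z$ with $s\ge K$. By (11), no further replacement could occur. So $z$ is eventually constant, $s$ is bounded, and $M_j(z)\le\min f+O(\rho^2)$.

To finish round $j$, start from the best grid point of the current slice. Run one stage of PDFL with empty neighbourhoods and stepsize $\Delta_0\rho^{1+d/2}$, and report its final point.

The available decrease is $O(\rho^2)$, so by (5) the stage costs $O(\rho^{-d})$ evaluations. Its final point has $\chi_c=O(\rho^{1+d/2})$ by Lemma 4, and $\chi_z\le f-\min f=O(\rho^2)$. The rounds up to $j+1$ cost $O(\rho^{-d})$ evaluations in total. Hence $\rho=O(N^{-1/d})$ while this point is reported. □

## 5 Two examples

Both examples concern the algorithms of [16], with their parameters $\gamma,\delta,\theta,\xi_k,\tilde\alpha$. We take $Z=\{0,1\}$, order the integer variable first, and omit the optional final move of each iteration.

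**Example 13 (the integer variable need not settle)** On $C=[-3,3]$, let $f(z,y)=y^2$ if $(2z-1)y\le0$, and $f(z,y)=2y^2$ otherwise. The slices are strongly convex and semialgebraic, and (L) holds. Thus Theorem 9(iv) applies to PDFL.

Run DFL with $\gamma=\theta=1/5$ and $\delta=1/4$. Direct substitution gives the following states, where $\tilde\alpha$ is the tentative continuous step. Every attempted expansion is rejected.

| $k$ | $z_k$ | $y_k$ | $\tilde\alpha_k$ | $\xi_k$ |
|---|---|---|---|---|
| 0 | 0 | $1$ | $3/5$ | $1$ |
| 1 | 0 | $2/5$ | $3/5$ | $1/5$ |
| 2 | 0 | $-1/5$ | $3/5$ | $1/25$ |
| 3 | 1 | $-1/5$ | $3/25$ | $1/25$ |

The last state is the first one under the symmetry $(z,y)\mapsto(1-z,-y)$, with lengths divided by $5$ and values by $25$. Hence $z$ changes every three iterations, forever.

SDFL follows the same orbit. In the first two iterations of each cycle, its Grid search would need a value at most $f(x_k)-\xi_k\le0$, and it never samples $y=0$. In the third, the neighbour is accepted directly.

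**Example 14 (SDFL can miss strong stationarity)** Let $f(z,y)=y^2+zy$ on $C=[-1,1]$. Run SDFL from $(0,1)$ with $\gamma=3$, $\theta\le1/2$ and $\xi_0=1$. We claim that $z_k=0$ and $y_k\ge\xi_k$ for all $k$.

If this holds at iteration $k$, then $f(1,y_k)-f(0,y_k)=y_k\ge\xi_k$. The neighbour $(1,y_k)$ is therefore rejected. If the Grid search is entered, its first Discrete search returns to $(0,y_k)$. Every Continuous search thus starts at $(0,y_k)$, and at most one of them changes the iterate.

A step of length $\alpha>0$ passes the decrease test exactly when it points towards zero and $\alpha\le y_k/2$. Hence $y_{k+1}\ge y_k/2\ge\theta\xi_k=\xi_{k+1}$, which proves the claim. In particular, $\xi_k$ is reduced at every iteration.

After expansion, each move is longer than $\delta y_k/2$. If $\inf y_k>0$, there would be only finitely many moves. The tentative step would then tend to zero and eventually succeed, a contradiction. Hence $x_k\to(0,0)$.

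However, $f(1,0)=f(0,0)$ and $\nabla f(1,0)=1$, so the limit is not strong stationary. The gap in [16] is relation (44), which overlooks that the Grid search can change the integer part of its centre. PDFL keeps the centres of its linesearches fixed during an iteration.

## 6 Conclusions

Under continuous differentiability alone, all limit points of PDFL are stationary to any prescribed depth. With a Lipschitz gradient and convex or KL slices, it also identifies the integer variables in finitely many iterations. In the KL case its iterates converge. With only a Lipschitz gradient and $d\ge2$, finite identification limits the exponent of the discrete residual to $2/d$, and this exponent is attained.

We give no bound on the iteration at which identification occurs. For convex slices without (KL), we do not prove convergence of the continuous variables. A numerical study and the treatment of nonlinear constraints are left for future work.

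## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531–547 (2005)
2. Aldous, D.: Minimization algorithms and random walk on the d-cube. Ann. Probab. 11, 403–413 (1983)
3. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116, 5–16 (2009)
4. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems. Math. Oper. Res. 35, 438–457 (2010)
5. Audet, C., Dennis, J.E. Jr.: Pattern search algorithms for mixed variable programming. SIAM J. Optim. 11, 573–594 (2001)
6. Audet, C., Diouane, Y., Hallé-Hannan, E., Le Digabel, S., Tribes, C.: CatMADS: Mesh Adaptive Direct Search for constrained blackbox optimization with categorical variables. arXiv:2506.06937 (2025)
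7. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. 17, 1205–1223 (2007)
8. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146, 459–494 (2014)
9. Brilli, A., Cristofari, A., Liuzzi, G., Lucidi, S.: Complexity results and active-set identification of a derivative-free method for bound-constrained problems. J. Optim. Theory Appl. 209 (2026); arXiv:2402.10801
10. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Conference on Learning Theory (2020)
11. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020)
12. Cristofari, A., Di Pillo, G., Liuzzi, G., Lucidi, S.: An augmented Lagrangian-based method using primitive directions for mixed-integer nonlinear problems. J. Optim. Theory Appl. 209, 38 (2026)
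13. Giovannelli, T., Liuzzi, G., Lucidi, S., Rinaldi, F.: Derivative-free methods for mixed-integer nonsmooth constrained optimization. Comput. Optim. Appl. 82, 293–327 (2022)
14. Khanh, P.D., Mordukhovich, B.S., Tran, D.B.: General derivative-free optimization methods under global and local Lipschitz continuity of gradients. arXiv:2311.16850 (2023)
15. Lapucci, M., Liuzzi, G., Lucidi, S., Mansueto, P.: Combining gradient information and primitive directions for high-performance mixed-integer optimization. arXiv:2407.14416 (2024)
16. Liuzzi, G., Lucidi, S., Rinaldi, F.: Derivative-free methods for bound constrained mixed-integer optimization. Comput. Optim. Appl. 53, 505–526 (2012)
17. Liuzzi, G., Lucidi, S., Rinaldi, F.: Derivative-free methods for mixed-integer constrained optimization problems. J. Optim. Theory Appl. 164, 933–965 (2015)
18. Lucidi, S., Piccialli, V., Sciandrone, M.: An algorithm model for mixed variable programming. SIAM J. Optim. 15, 1057–1084 (2005)
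19. Lucidi, S., Sciandrone, M.: A derivative-free algorithm for bound constrained optimization. Comput. Optim. Appl. 21, 119–142 (2002)
20. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. 3, 60–80 (1993)
21. Vicente, L.N.: Worst case complexity of direct search. EURO J. Comput. Optim. 1, 143–153 (2013)
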